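\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\proj{\mathrm{proj}}
\newcommand\gap{\mathop{\mathrm{gap}}}
\newcommand\diag{\mathop{\mathrm{diag}}}
\newcommand\bz{\bm{0}}
\newcommand\bxi{\bm{\xi}}
\newcommand\bzeta{\bm{\zeta}}
\renewcommand\a{\bm{a}}
\renewcommand\b{\bm{b}}
\renewcommand\c{\bm{c}}
\renewcommand\d{\bm{d}}
\newcommand\e{\bm{e}}
\newcommand\g{\bm{g}}
\newcommand\bh{\bm{h}}
\newcommand\n{\bm{n}}
\newcommand\p{\bm{p}}
\renewcommand\r{\bm{r}}
\renewcommand\u{\bm{u}}
\renewcommand\v{\bm{v}}
\newcommand\w{\bm{w}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\dA{\delta_{\mathcal{A}}}
\newcommand\mU{\mathcal{U}}
\newcommand\mV{\mathcal{V}}
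\renewcommand\O{\mathcal{O}}
\newcommand\tO{\widetilde{\mathcal{O}}}

\title{Ellipsoid Separation in a Near-Optimal Number of\\
Matrix-Vector Products via Dyadic Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two collections of ellipsoids, $n$ in total, whose convex hulls lie at distance $\dA>0$. Hough and Vavasis separate them in $\O(\sqrt n/\dA)$ iterations of FISTA, which amounts to $\O(n^{3/2}/\dA)$ matrix-vector products with the shape matrices of individual ellipsoids. General methods for minimizing a maximum of convex functions need $\tO(n\dA^{-2/3}+\sqrt n/\dA)$ products. We give a randomized algorithm that returns a verified separator after $\tO(n+\sqrt n/\dA)$ products in expectation. We then show that this is optimal up to logarithmic factors: in high dimension every randomized algorithm needs $\Omega(n+\sqrt n/\dA)$ products, and every deterministic algorithm needs $\Omega(n/\dA)$. Here $\tO$ hides powers of $\log(n/\dA)$.
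\end{abstract}

\section{Introduction}
In recent work, Hough and Vavasis \cite{HV} gave a data-dependent complexity bound for the \emph{ellipsoid separation problem} (ESP). The task, which models classification of uncertain data \cite{Shivaswamy}, is to place a hyperplane strictly between two collections of ellipsoids in $\R^d$. Building on the conic formulation of Jiang et al.\ \cite{Jiang}, they prove that a weighted average of FISTA residuals yields a separator within $12\sqrt{3n}/\dA$ iterations. Here $n$ is the total number of ellipsoids, and $\dA$ is the distance between the two convex hulls after normalization. We call one multiplication of a vector by the shape matrix of one ellipsoid, or by its transpose, a \emph{product}. A FISTA iteration takes $\Theta(n)$ products, so the bound of \cite{HV} is $\O(n^{3/2}/\dA)$ products.

General-purpose methods already do better. Nesterov's smoothing \cite{Nesterov} gives $\O(n\sqrt{\log n}/\dA)$ products; see \cite{Barakat} for related methods over symmetric cones. Carmon et al.\ \cite{CJJS21} minimize the maximum of $n$ Lipschitz, $\O(1/\epsilon)$-smooth convex functions to accuracy $\epsilon$ with $\tO(n\epsilon^{-2/3}+\sqrt n/\epsilon)$ evaluations. With smoothed support functions as input, their method solves the ESP in $\tO(n\dA^{-2/3}+\sqrt n/\dA)$ products, which is the best earlier dimension-free bound we know of. They also prove that the term $n\epsilon^{-2/3}$ cannot be avoided when the functions are black boxes. The exponent $2/3$ likewise governs the separation of points, when one counts multiplications by the whole data matrix \cite{KS,KOS,WuFang}.

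In this paper, we remove the factor $\dA^{-2/3}$. With $L=\log(4n/\dA)$, our algorithm finds a separator using, in expectation,
\[
  \O\left(nL^3+\frac{\sqrt n\,L^{3/2}}{\dA}\right)
\]
products and $\O(ndL^2/\dA)$ further arithmetic operations (Theorem~\ref{thm:main}). For $n\le\dA^{-2}$ this saves a factor of $n$ in products over \cite{HV}, up to logarithms. For $n\ge\dA^{-2}$ the average ellipsoid is used in only polylogarithmically many products; if moreover $d\ge1/\dA$ and the matrices are dense, the running time is nearly linear in the input size $nd^2$. We prove that the number of products is optimal up to logarithmic factors (Theorem~\ref{thm:lower}) and that randomization is necessary (Theorem~\ref{thm:det}). We do not claim optimality for the further arithmetic, and we have not tried to make the constants small.

The algorithm accelerates by averaging optimistic gradient steps \cite{Cutkosky,Joulani}, and it uses the variance-reduced gradients of \cite{SVRG}. To sample these gradients well, one must know which ellipsoids the current hyperplane violates, without multiplying by all of them. We track this with sketches and lazy updates. Lazy updates under a logarithmic barrier go back to Karmarkar \cite{Karmarkar}; they have since been combined with sketching in interior-point methods \cite{BLSS} and with acceleration in $\ell_\infty$-regression \cite{AJK}. From \cite{CJJS24} we take the idea of sampling from sketched linear models, with a rejection step that keeps the iterates independent of the sketch. The new ingredient is a momentum rule that pulls each iterate toward earlier iterates at all dyadic time scales, extending the single anchor of Katyusha \cite{Katyusha}. Together with a penalty that has a logarithmic tail, it ensures that the linear models go out of date only $\tO(n)$ times in the entire run.

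\section{Optimistic gradient descent}
Let $Y$ be a closed convex set containing $\bz$, let $\gamma>0$, and let $\g_0,\g_1,\ldots$ be arbitrary vectors. Starting from $\x_0=\bz$, optimistic gradient descent computes
\begin{equation}\label{eqn:ogd}
  \z_k=\proj_Y(\x_{k-1}-\gamma\g_{k-1}),\qquad
  \x_k=\proj_Y(\x_{k-1}-\gamma\g_k).
\end{equation}
Note that $\z_k$ is available before $\g_k$. The following regret bound is standard \cite{RS}.

\begin{lemma}\label{lem:ogd}
For every $\y\in Y$ and every integer $\tau\ge1$,
\[
  \sum_{k=1}^\tau\g_k^T(\z_k-\y)\le\frac{\|\y\|^2}{2\gamma}+\frac\gamma2\sum_{k=1}^\tau\|\g_k-\g_{k-1}\|^2.
\]
\end{lemma}
\begin{proof}
The optimality conditions of the two projections and Young's inequality give
\begin{align*}
  2\gamma\g_k^T(\x_k-\y)&\le\|\x_{k-1}-\y\|^2-\|\x_k-\y\|^2-\|\x_k-\x_{k-1}\|^2,\\
  2\gamma\g_{k-1}^T(\z_k-\x_k)&\le\|\x_k-\x_{k-1}\|^2-\|\z_k-\x_k\|^2,\\
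  2\gamma(\g_k-\g_{k-1})^T(\z_k-\x_k)&\le\gamma^2\|\g_k-\g_{k-1}\|^2+\|\z_k-\x_k\|^2.
\end{align*}
Add the three inequalities and sum over $k$.
\end{proof}

\section{Ellipsoid separation as a penalty problem}\label{sec:penalty}
The input consists of the ellipsoids
\[
  C_i=\{\c_i+A_i\p:\|\p\|\le1\},\quad i\in[j],\qquad
  D_i=\{\d_i+B_i\p:\|\p\|\le1\},\quad i\in[l],
\]
where $j,l\ge1$, $n=j+l$ and $A_i,B_i\in\R^{d\times d}$. Singular matrices are allowed. Norms are Euclidean or spectral, and we assume
\begin{equation}\label{ass}\tag{A}
  \|\c_i\|,\ \|A_i\|,\ \|\d_i\|,\ \|B_i\|\le1\quad\text{for all } i,
\end{equation}
which is implied by the normalization in \cite{HV}. In particular $\dA\le2$. The centers are given explicitly, while the matrices are accessed only through products. Real arithmetic, elementary functions, and uniform or Gaussian random numbers have unit cost.

For $\w\ne\bz$, define
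\[
  \gap(\w):=\frac{\min_i\{\d_i^T\w-\|B_i^T\w\|\}-\max_i\{\c_i^T\w+\|A_i^T\w\|\}}{\|\w\|}.
\]
When positive, this is the width of the widest slab with normal $\w$ between the collections. If $\dA>0$, its maximum is $\dA$. To treat both collections alike, put $\a_i:=(1,0,\c_i)$ for $i\in[j]$, and $\a_{j+i}:=(0,1,-\d_i)$ and $A_{j+i}:=B_i$ for $i\in[l]$. Write $\y=(s,t,\w)\in\R^{d+2}$ and $\b=(1,1,\bz)$. The conic formulation of \cite{Jiang,HV} asks for $\y$ with $\b^T\y>0$ and
\begin{equation}\label{eqn:socp}
  \a_i^T\y+\|A_i^T\w\|\le0,\qquad i\in[n].
\end{equation}

We smooth the left hand sides of \eqref{eqn:socp} by setting
\[
  \alpha_i(\y):=\a_i^T\y,\quad
  \bxi_i(\y):=\begin{pmatrix}1\\A_i^T\w\end{pmatrix},\quad
  N_i:=\|\bxi_i\|,\quad \u_i:=\frac{\bxi_i}{N_i},\quad r_i:=\alpha_i+N_i.
\]
Each $r_i$ is convex and $(1+\sqrt2)$-Lipschitz. The penalty function joins an exponential to a shifted logarithmic barrier, in the spirit of \cite{BZ}:
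\[
  \varphi(r):=\begin{cases}e^r,&r\ge0,\\1-\log(1-r),&r\le0.\end{cases}
\]
Let $r^+:=\max\{r,0\}$ and $\omega(r):=\max\{1,1-r\}$. The function $\varphi$ is twice continuously differentiable, and
\begin{equation}\label{eqn:phi}
  \omega(r)^{-1}\le\varphi'(r)\le e^{r^+},\qquad
  \omega(r)^{-2}\le\varphi''(r)\le\varphi'(r).
\end{equation}

Fix a guess $\delta\in(0,1]$ for $\dA$, and define
\[
  L:=\log\frac{4n}{\delta},\qquad \Lambda:=2000L,\qquad R:=\frac{3\Lambda}{\delta},\qquad \mu:=\log(1+\sqrt2R).
\]
Since $L>2$, we have $\mu\le\log(10^4L/\delta)\le7L$ and $\log(n\Lambda)\le6L$. Hence
\begin{equation}\label{eqn:params}
  4+2\mu\le\Lambda/100,\qquad \log(n\Lambda)\le\Lambda/8.
\end{equation}
Our penalty problem is to minimize the convex function
\[
  F(\y):=\frac1n\sum_{i=1}^nf_i(\y)+2\mu+\Lambda-\b^T\y,\qquad
  f_i(\y):=\varphi(\alpha_i(\y))+\varphi(r_i(\y)),
\]
over $Y:=\{\y:\|\y\|\le R,\ \b^T\y\le\Lambda\}$. Projecting onto $Y$ takes $\O(d)$ operations. We measure the violation of the constraints by the convex functions
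\[
  \pi_i(\y):=e^{r_i(\y)^+},\qquad \Pi(\y):=\frac1n\sum_{i=1}^n\pi_i(\y).
\]
The first lemma shows that it suffices to reduce $F$ to about half of its initial value.

\begin{lemma}\label{lem:F}
The following hold.
\begin{enumerate}
\item[(i)] $F(\y)\ge\Pi(\y)+\Lambda-\b^T\y\ge\Pi(\y)>0$ for all $\y\in Y$.
\item[(ii)] $F(\bz)\le1.01\Lambda$. If $\delta\le\dA$, then some $\y^*\in Y$ has $F(\y^*)\le\Lambda/100$.
\item[(iii)] If $\y\in Y$ and $F(\y)\le\Lambda/2$, then $\{\p:\w^T\p=(t-s)/2\}$ is a strict separator and $\gap(\w)\ge\delta/12$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $Y$ we have $r_i\ge\alpha_i\ge-\sqrt2R$, and $\varphi(r)\ge e^{r^+}-\mu$ for $r\ge-\sqrt2R$. This gives (i).

The first part of (ii) follows from $f_i(\bz)=1+e$ and \eqref{eqn:params}. For the second, take a unit vector $\w^*$ with $\gap(\w^*)=\dA$. Let $-s^*$ be the maximum of $\p^T\w^*$ over $\bigcup C_i$, and let $t^*$ be its minimum over $\bigcup D_i$. Then $(s^*,t^*,\w^*)$ satisfies \eqref{eqn:socp} and $s^*+t^*=\dA$. Its norm is at most $3$, because $|s^*|,|t^*|\le2$ by \eqref{ass}. Therefore $\y^*:=(\Lambda/\dA)(s^*,t^*,\w^*)$ lies in $Y$ and has $\b^T\y^*=\Lambda$, $\alpha_i(\y^*)\le0$ and $r_i(\y^*)\le1$. It follows that $F(\y^*)\le1+e+2\mu\le\Lambda/100$.

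Under the hypothesis of (iii), part (i) gives $s+t\ge\Lambda/2$ and $r_i(\y)\le\log(n\Lambda)\le\Lambda/8$. For $\p\in C_i$ we obtain
\[
  \w^T\p\le r_i(\y)-s\le\frac{t-s}2-\frac\Lambda8.
\]
In the same way $\w^T\p\ge(t-s)/2+\Lambda/8$ for $\p\in D_i$. Thus $\w\ne\bz$ and $\gap(\w)\ge\Lambda/(4R)=\delta/12$.
\end{proof}

We will measure the movement of the iterates by the Bregman divergences
\[
  V_i(\y',\y):=f_i(\y')-f_i(\y)-\nabla f_i(\y)^T(\y'-\y),\qquad V:=\frac1n\sum_{i=1}^nV_i.
\]
Thus $V$ is the divergence of $F$. We write $V_\varphi$ for that of $\varphi$. In the rest of this section $i$ is fixed, we drop it from $\alpha,r,N,\u,\pi$, and a prime denotes evaluation at $\y'$. The linearization of $N$ at $\y$ takes the value $\u^T\bxi_i(\y')=N'\u^T\u'$ at $\y'$, so its error there is $\frac12N'\|\u'-\u\|^2$. Consequently,
\begin{equation}\label{eqn:bregman}
  V_i(\y',\y)=V_\varphi(\alpha',\alpha)+V_\varphi(r',r)+\tfrac12\varphi'(r)N'\|\u'-\u\|^2.
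\end{equation}
Bregman divergences have no triangle inequality. The next two lemmas supply the substitutes we need, the first for gradients and the second for linearization errors.

\begin{lemma}\label{lem:zeta}
Let $\bzeta_i:=\big(\sqrt{\varphi'(\alpha_i)},\sqrt{\varphi'(r_i)}\,\u_i\big)$. For all $\y,\y'$,
\begin{align}
  \|\bzeta_i(\y')-\bzeta_i(\y)\|^2&\le3V_i(\y',\y),\label{eqn:zeta}\\
  \|\nabla f_i(\y')-\nabla f_i(\y)\|^2&\le16\big(\pi_i(\y')+\pi_i(\y)\big)\|\bzeta_i(\y')-\bzeta_i(\y)\|^2.\label{eqn:grad}
\end{align}
\end{lemma}
\begin{proof}
Let $\psi:=\sqrt{\varphi'}$. By \eqref{eqn:phi}, $\psi$ is increasing and $2\psi'\le\psi$. The function $x\mapsto V_\varphi(x,r)-(\psi(x)-\psi(r))^2$ vanishes at $r$. Its derivative is
\[
  (\psi(x)-\psi(r))\big(\psi(x)+\psi(r)-2\psi'(x)\big),
\]
which has the sign of $x-r$. Hence $V_\varphi(x,r)\ge(\psi(x)-\psi(r))^2$ for all real $x,r$. Moreover,
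\begin{align*}
  \|\psi(r')\u'-\psi(r)\u\|^2&\le\big(|\psi(r')-\psi(r)|+\psi(r)\|\u'-\u\|\big)^2\\
  &\le3(\psi(r')-\psi(r))^2+\tfrac32\varphi'(r)\|\u'-\u\|^2.
\end{align*}
Since $N'\ge1$, comparison with \eqref{eqn:bregman} proves \eqref{eqn:zeta}.

Now write $\bzeta_i(\y)=(\lambda,\v)$, and let $J$ be the linear part of the affine map $\bxi_i$. Then
\[
  \nabla f_i(\y)=(\lambda^2+\|\v\|^2)\a_i+\|\v\|J^T\v,
\]
where $\|\a_i\|\le\sqrt2$, $\|J\|\le1$ and $\lambda\le\|\v\|\le\sqrt\pi$. When $\v$ is replaced by $\v'$, each of $\|\v\|^2$ and $\|\v\|\v$ changes by at most $(\|\v\|+\|\v'\|)\|\v'-\v\|$. Therefore
\[
  \|\nabla f_i(\y')-\nabla f_i(\y)\|\le(\sqrt{\pi'}+\sqrt\pi)\big(\sqrt2|\lambda'-\lambda|+(1+\sqrt2)\|\v'-\v\|\big).
\]
Cauchy-Schwarz and $2+(1+\sqrt2)^2<8$ give \eqref{eqn:grad}.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose the points $\y^0,\ldots,\y^M$ satisfy $\sum_{q=1}^MV_i(\y^{q-1},\y^q)\le1/(128M)$. Then
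\[
  \tfrac12N_i(\y^M)\|\u_i(\y^M)-\u_i(\y^0)\|^2\le\omega(r_i(\y^M)).
\]
\end{lemma}
\begin{proof}
In this proof a subscript $q$ denotes evaluation at $\y^q$. Put $\epsilon_q:=\sqrt{2V_i(\y^{q-1},\y^q)}$, so that $\sum_q\epsilon_q\le1/8$ by Cauchy-Schwarz. Let $W:=\max_q\omega(r_q)$, and let $N_{\min}$ and $N_{\max}$ be the extreme values of $N_q$. The function $\omega$ is monotone and $1$-Lipschitz, so $\omega(\alpha_q)\le W+N_{\max}$. Applying \eqref{eqn:phi} to each of the three terms of \eqref{eqn:bregman} yields
\[
  |\alpha_q-\alpha_{q-1}|\le(W+N_{\max})\epsilon_q,\quad
  |r_q-r_{q-1}|\le W\epsilon_q,\quad
  \|\u_q-\u_{q-1}\|\le\sqrt{W/N_{\min}}\,\epsilon_q.
\]
Summing these and using $N_q=r_q-\alpha_q$, we find
\[
  \omega(r_M)\ge\tfrac78W,\qquad
  N_{\max}-N_{\min}\le\tfrac18(2W+N_{\max}),\qquad
  N_{\min}\|\u_M-\u_0\|^2\le\tfrac1{64}W.
\]
The middle inequality says $N_{\max}\le\frac87(N_{\min}+W/4)$. As $\|\u_M-\u_0\|^2\le4$, we conclude that
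\[
  \tfrac12N_M\|\u_M-\u_0\|^2\le\tfrac47\left(\tfrac1{64}W+W\right)\le\tfrac78W\le\omega(r_M).\qedhere
\]
\end{proof}

\section{Dyadic momentum for ellipsoid separation}\label{sec:method}
We first define and analyze the iterates, leaving their cost to Section~\ref{sec:bound}. Let $K=2^H$ be the smallest power of two with $K\ge15000R$, and let $m$ be the largest power of two with $m\le\max\{1,\sqrt{n/L}\}$. Set
\[
  \theta:=\frac{100}K,\qquad \Gamma:=50\Lambda,\qquad \gamma:=\frac1{864\,\theta\Gamma}.
\]
Then $K=\O(L/\delta)$, $\theta R\le1/150$ and $H\le17L\le\Gamma$. A \emph{dyadic interval} is an interval $[k-2^h,k]$ with $1\le k\le K$, $h\ge0$ and $2^h\mid k$. Its \emph{divergence} is $V(\y_{k-2^h},\y_k)$, and its \emph{weight} is
\[
  \beta_{k,h}:=\begin{cases}1+(k-1)\theta,&h=0,\\1/H,&h\ge1.\end{cases}
\]

Let $U_{k,i}$ be independent and uniform on $[0,1]$. Start from $\x_0=\y_0=\bz$ and $\g_0=\nabla F(\bz)$. For $k=1,\ldots,K$, compute $\z_k$ by \eqref{eqn:ogd}, then
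\begin{align}
  \y_k&=\frac{\theta\z_k+\sum_{h:\,2^h\mid k}\beta_{k,h}\,\y_{k-2^h}}{\theta+\sum_{h:\,2^h\mid k}\beta_{k,h}},\label{eqn:y}\\
  \g_k&=\nabla F(\tilde\y_k)+\frac1n\sum_{i:\,U_{k,i}\le p_{k,i}}\frac{\nabla f_i(\y_k)-\nabla f_i(\tilde\y_k)}{p_{k,i}},\label{eqn:g}
\end{align}
and finally $\x_k$ by \eqref{eqn:ogd}. The reference point and the sampling probabilities are
\[
  \tilde\y_k:=\y_{m\lfloor k/m\rfloor},\qquad
  p_{k,i}:=\min\left\{1,\frac mn\big(\pi_i(\y_k)+\pi_i(\tilde\y_k)\big)\right\}.
\]
All iterates lie in $Y$, so all random variables below are bounded. Let $\E_k$ denote expectation conditional on $\{U_{q,i}:q<k\}$. These variables determine $\z_k$ and $\y_k$, and $\n_k:=\g_k-\nabla F(\y_k)$ satisfies $\E_k\n_k=\bz$. Also $\n_0=\bz$.

Write $\lfloor k\rfloor_h:=2^h\lfloor k/2^h\rfloor$. We track the potential and the accumulated movement
\[
  P_k:=(1+k\theta)F(\y_k)+\frac1H\sum_{h=1}^HF(\y_{\lfloor k\rfloor_h}),\qquad
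  E_k:=\sum_{q=1}^k\sum_{h:\,2^h\mid q}\beta_{q,h}V(\y_{q-2^h},\y_q).
\]
Every weight is at least $1/H$, so the divergences of all dyadic intervals in $[0,k]$ sum to at most $HE_k$. The rule \eqref{eqn:y} is designed to make $E_k$ appear in the next inequality.

\begin{lemma}\label{lem:potential}
For every $\y^*\in Y$ and $k\le K$,
\[
  P_k+E_k\le2F(\bz)+k\theta F(\y^*)+\theta\sum_{q=1}^k\nabla F(\y_q)^T(\z_q-\y^*).
\]
\end{lemma}
\begin{proof}
If $2^h\mid q$, then $\lfloor q-1\rfloor_h=q-2^h$. Otherwise $\lfloor q-1\rfloor_h=\lfloor q\rfloor_h$. Hence
\[
  P_q-P_{q-1}=\theta F(\y_q)+\sum_{h:\,2^h\mid q}\beta_{q,h}\big(F(\y_q)-F(\y_{q-2^h})\big).
\]
Substitute $F(\y_q)-F(\y')=\nabla F(\y_q)^T(\y_q-\y')-V(\y',\y_q)$. By \eqref{eqn:y} we have $\sum_h\beta_{q,h}(\y_q-\y_{q-2^h})=\theta(\z_q-\y_q)$, and so
\begin{align*}
  (P_q+E_q)-(P_{q-1}+E_{q-1})&=\theta F(\y_q)+\theta\nabla F(\y_q)^T(\z_q-\y_q)\\
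  &\le\theta F(\y^*)+\theta\nabla F(\y_q)^T(\z_q-\y^*),
\end{align*}
where the inequality is convexity. Sum over $q$, and use $P_0=2F(\bz)$ and $E_0=0$.
\end{proof}

The bound \eqref{eqn:grad} is useful only while $\Pi$ is small. We therefore let $\tau$ be the first $k$ with $\Pi(\y_k)>\Gamma$, or $\tau=K$ if there is none. Since $\Pi(\bz)=e$, we have $\tau\ge1$. The event $\{\tau\ge k\}$ is determined by $\y_0,\ldots,\y_{k-1}$.

\begin{lemma}\label{lem:variation}
We have $\Pi(\y_k)\le2\Gamma$ for all $k\le\tau$, and
\[
  \E\sum_{k=1}^\tau\|\g_k-\g_{k-1}\|^2\le864\,\Gamma\,\E E_\tau.
\]
\end{lemma}
\begin{proof}
For $1\le k\le\tau$, the point $\y_k$ is within distance $2\theta R$ of a convex combination of earlier iterates. At that combination $\Pi\le\Gamma$ by convexity. Each $r_i$ is $\frac52$-Lipschitz, so $\Pi(\y_k)\le e^{5\theta R}\Gamma\le2\Gamma$. Lemma~\ref{lem:zeta} and Cauchy-Schwarz now give
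\begin{equation}\label{eqn:drift}
  \sum_{k=1}^\tau\|\nabla F(\y_k)-\nabla F(\y_{k-1})\|^2
  \le\sum_{k=1}^\tau48\big(\Pi(\y_k)+\Pi(\y_{k-1})\big)V(\y_{k-1},\y_k)\le192\,\Gamma E_\tau.
\end{equation}

The indices in \eqref{eqn:g} are sampled independently, and those with $p_{k,i}=1$ contribute no variance. Thus \eqref{eqn:grad} implies
\[
  \E_k\|\n_k\|^2\le\frac{16}{mn}\sum_{i=1}^n\|\bzeta_i(\y_k)-\bzeta_i(\tilde\y_k)\|^2.
\]
Connect $m\lfloor k/m\rfloor$ to $k$ by the steps from $\lfloor k\rfloor_{h+1}$ to $\lfloor k\rfloor_h$, for $2^h<m$. Each step is either trivial or a dyadic interval of length $2^h$. Cauchy-Schwarz with the weights $2^h$, whose sum is less than $m$, followed by \eqref{eqn:zeta}, gives
\[
  \E_k\|\n_k\|^2\le48\sum_{h:\,2^h<m}2^{-h}\,V(\y_{\lfloor k\rfloor_{h+1}},\y_{\lfloor k\rfloor_h}).
\]
The interval $[q-2^h,q]$ can occur here only for the $2^h$ values $k=q,\ldots,q+2^h-1$. Hence $\sum_{k\le\tau}\E_k\|\n_k\|^2\le48HE_\tau$, and so $\E\sum_{k\le\tau}\|\n_k\|^2\le48\,\Gamma\,\E E_\tau$. Finally,
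\[
  \|\g_k-\g_{k-1}\|^2\le3\|\nabla F(\y_k)-\nabla F(\y_{k-1})\|^2+3\|\n_k\|^2+3\|\n_{k-1}\|^2,
\]
and the claim follows from \eqref{eqn:drift}, since $3\cdot192+6\cdot48=864$.
\end{proof}

\begin{theorem}\label{thm:iterates}
Suppose $\delta\le\dA$. With probability at least $9/10$,
\[
  \tau=K,\qquad F(\y_K)\le\Lambda/2,\qquad E_K\le100\Lambda.
\]
In that case $\y_K$ defines a strict separator.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:potential} with $k=\tau$ and the point $\y^*$ of Lemma~\ref{lem:F}(ii). We have $\E\sum_{k\le\tau}\n_k^T(\z_k-\y^*)=0$, so in expectation $\nabla F(\y_k)$ may be replaced by $\g_k$. Lemmas~\ref{lem:ogd} and~\ref{lem:variation} then give
\[
  \E[P_\tau+E_\tau]\le2.02\Lambda+\Lambda+\frac{\theta R^2}{2\gamma}+432\,\theta\gamma\Gamma\,\E E_\tau.
\]
Here $\theta R^2/(2\gamma)=432(\theta R)^2\Gamma\le\Lambda$ and $432\,\theta\gamma\Gamma=1/2$. Therefore $\E[P_\tau+E_\tau/2]\le5\Lambda$.

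Both terms are nonnegative, so by Markov's inequality $P_\tau+E_\tau/2\le50\Lambda=\Gamma$ with probability at least $9/10$. On this event $\Pi(\y_\tau)\le F(\y_\tau)\le P_\tau\le\Gamma$, which forces $\tau=K$. Then $101F(\y_K)\le P_K\le50\Lambda$ and $E_K\le100\Lambda$. Separation follows from Lemma~\ref{lem:F}(iii).
\end{proof}

\section{A data-dependent bound on the number of products}\label{sec:bound}
The sum in \eqref{eqn:g} is short, but computing all the probabilities $p_{k,i}$ would take $n$ products per iteration. We now generate the same iterates from upper bounds on the $p_{k,i}$ that cost no products.

Let $\kappa:=\lceil72\log(40nK^2)\rceil=\O(L)$. Draw a matrix $S\in\R^{\kappa\times(d+1)}$ with independent $N(0,3/(2\kappa))$ entries, independently of the $U_{k,i}$. Using $\kappa$ products per ellipsoid, store the affine maps $\y\mapsto S\bxi_i(\y)$.

To \emph{evaluate} index $i$ at time $k$ means to compute $A_i^T\w_k$ and $A_iA_i^T\w_k$, where $\y_k=(s_k,t_k,\w_k)$. These two products provide $\pi_i(\y_k)$, $\nabla f_i(\y_k)$, $S\u_i(\y_k)$, and the affine function $\y\mapsto\u_i(\y_k)^T\bxi_i(\y)$. For $i\in[n]$ and $k'<k$, define
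\begin{equation}\label{eqn:rbar}
  \lambda:=\u_i(\y_{k'})^T\bxi_i(\y_k),\quad
  \v:=\bxi_i(\y_k)-\lambda\u_i(\y_{k'}),\quad
  \bar r_i(k',k):=\alpha_i(\y_k)+\sqrt{\lambda^2+\|S\v\|^2}.
\end{equation}
If $i$ was evaluated at time $k'$, then $\bar r_i(k',k)$ can be computed in $\O(\kappa d)$ operations and without products.

\begin{lemma}\label{lem:sketch}
Let $\y_0,\ldots,\y_K$ be the iterates of Section~\ref{sec:method}. With probability at least $19/20$, for all $i\in[n]$ and $0\le k'<k\le K$,
\begin{equation}\label{eqn:sandwich}
  0\le\bar r_i(k',k)-r_i(\y_k)\le\tfrac12N_i(\y_k)\|\u_i(\y_k)-\u_i(\y_{k'})\|^2.
\end{equation}
\end{lemma}
\begin{proof}
A chi-squared variable $X$ with $\kappa$ degrees of freedom satisfies $\Pr(|X/\kappa-1|>1/3)\le2e^{-\kappa/72}$ \cite[Example~2.11]{Wainwright}. There are at most $nK^2$ vectors $\v$ in \eqref{eqn:rbar}, and they are independent of $S$. With probability at least $19/20$ they therefore all satisfy $\|\v\|^2\le\|S\v\|^2\le2\|\v\|^2$. Writing $N=N_i(\y_k)$, we have $N^2=\lambda^2+\|\v\|^2$, and hence
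\[
  N^2\le\lambda^2+\|S\v\|^2\le2N^2-\lambda^2\le(2N-\lambda)^2.
\]
So $0\le\bar r_i(k',k)-r_i(\y_k)\le N-\lambda$, and $N-\lambda$ is the right hand side of \eqref{eqn:sandwich}.
\end{proof}

The \emph{lazy implementation} is as follows. Whenever $m\mid k$, including $k=0$, evaluate every index and store the results as the data of the reference point. At any other time $k$, let $k'$ be the last time at which $i$ was evaluated, and evaluate $i$ exactly when
\begin{equation}\label{eqn:rule}
  U_{k,i}\le\frac mn\left(e^{\bar r_i(k',k)^+}+\pi_i(\tilde\y_k)\right).
\end{equation}
For the evaluated indices $p_{k,i}$ is then known. Form \eqref{eqn:g} from those evaluated indices that satisfy $U_{k,i}\le p_{k,i}$. Apart from products, an iteration takes $\O(n\kappa d+Hd)$ operations, for a total of $\O(ndL^2/\delta)$.

\begin{lemma}\label{lem:count}
There is an absolute constant $c_0$ with the following property. If $\delta\le\dA$, then with probability at least $4/5$ the lazy implementation returns a strict separator after at most $c_0(nL^3+\sqrt nL^{3/2}/\delta)$ products.
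\end{lemma}
\begin{proof}
For the iterates of Section~\ref{sec:method}, let $Z$ be the number of pairs $(k,i)$ with $k\le\tau$, $m\nmid k$ and
\[
  U_{k,i}\le\frac{3m}n\big(\pi_i(\y_k)+\pi_i(\tilde\y_k)\big).
\]
By the first claim of Lemma~\ref{lem:variation}, $\E Z\le12Km\Gamma$. Thus $Z\le240Km\Gamma$ with probability at least $19/20$. With probability at least $4/5$, this bound and the conclusions of Theorem~\ref{thm:iterates} and Lemma~\ref{lem:sketch} hold together. Assume that they do.

By the first inequality in \eqref{eqn:sandwich}, every index with $U_{k,i}\le p_{k,i}$ passes the test \eqref{eqn:rule}. By induction on $k$, the lazy implementation produces exactly the iterates of Section~\ref{sec:method}. In particular it returns a strict separator.

Call an evaluation triggered by \eqref{eqn:rule} \emph{stale} if $\bar r_i(k',k)^+>1+r_i(\y_k)^+$. If it is not stale, then $e^{\bar r_i(k',k)^+}\le3\pi_i(\y_k)$, so it is counted by $Z$. If it is stale, then \eqref{eqn:sandwich} gives
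\[
  \tfrac12N_i(\y_k)\|\u_i(\y_k)-\u_i(\y_{k'})\|^2>1+r_i(\y_k)^+-r_i(\y_k)=\omega(r_i(\y_k)).
\]
Split $[k',k]$ into its maximal dyadic subintervals, of which there are at most $2H$. By Lemma~\ref{lem:chain}, the values $V_i(\y_{q-2^h},\y_q)$ over these subintervals $[q-2^h,q]$ sum to more than $1/(256H)$. For fixed $i$, the intervals between consecutive evaluations do not overlap, so no dyadic interval is charged twice. Summing over $i$, the number of stale evaluations is at most
\[
  256H\sum_{i=1}^n\sum_{q=1}^K\sum_{h:\,2^h\mid q}V_i(\y_{q-2^h},\y_q)\le256H^2nE_K=\O(nL^3).
\]

The sketches take $n\kappa=\O(nL)$ products, and the times divisible by $m$ account for at most $n+nK/m$ evaluations. Since $m>\frac12\sqrt{n/L}$, we have $nK/m=\O(K\sqrt{nL})$. If $m=1$ then $Z=0$, and otherwise $m\le\sqrt{n/L}$ gives $Z=\O(K\sqrt{nL})$. The bound follows from $K=\O(L/\delta)$.
\end{proof}

\paragraph{Verifying separation.}
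Whether a given hyperplane separates the collections can be decided exactly by computing the $n$ products $A_i^T\w$. By a \emph{trial} with guess $\delta$ we mean a run of the lazy implementation that is abandoned if it exceeds the budget of Lemma~\ref{lem:count}, and whose output is then tested in this way. A trial never accepts a wrong hyperplane, whatever the value of $\delta$.

\begin{theorem}\label{thm:main}
Suppose \eqref{ass} holds and $\dA>0$, and put $L_*:=\log(4n/\dA)$. Run independent trials with $\delta=1,\frac12,\frac14,\ldots$ until one accepts. This procedure does not need to know $\dA$, and it returns a strict separator with probability one. In expectation it uses
\[
  \O\left(nL_*^3+\frac{\sqrt n\,L_*^{3/2}}{\dA}\right)
\]
products and $\O(ndL_*^2/\dA)$ further operations.
\end{theorem}
\begin{proof}
Let $\delta_0$ be the first guess with $\delta_0\le\dA$, so that $\delta_0\ge\dA/2$. The trial with guess $2^{-q}\delta_0$ is reached with probability at most $5^{-q}$, by Lemma~\ref{lem:count}. Its cost is at most $\O(2^q(1+q)^3)$ times the stated bounds, and $\sum_q(2/5)^q(1+q)^3$ converges.

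It remains to bound the cost of the $\O(L_*)$ trials with $\delta>\dA$. Their terms proportional to $1/\delta$ sum geometrically. For the term $nL^3$, note that a trial evaluates each index at most once per iteration, so it also uses at most $\O(nL/\delta)$ products. Charging $nL^3$ to each of these trials would nevertheless lose a factor $L_*$, so we bound their stale evaluations in expectation instead. For this we add a stopping rule to every trial, described in the paragraph below, under which all trials with $\delta>\dA$ together use $\O(nL_*^3+\sqrt nL_*^{3/2}/\dA)$ products.

Write $Q(\delta):=c_0(nL^3+\sqrt nL^{3/2}/\delta)$ for the budget, where $L=\log(4n/\delta)$. The rule is to stop the trial with guess $\delta$ before it starts, unless $\lfloor\log_2Q(\delta/2)\rfloor>\lfloor\log_2Q(\delta)\rfloor$. In other words, among guesses whose budgets lie between the same consecutive powers of two, only the smallest is tried. The budgets of the trials that are run with $\delta>\dA$ then sum to at most $4Q(\delta_0)$.

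We must check that the first paragraph survives this rule. Let $\delta_1>\delta_2>\cdots$ be the guesses at most $\delta_0$ that are run. Halving $\delta$ multiplies $L>2$ by less than $1.35$, and hence multiplies $Q$ by less than $3.2$. If $\delta_{q+1}=\delta_q/2$, this gives $Q(\delta_{q+1})\le3.2\,Q(\delta_q)$. In general $Q(\delta_1)\le2Q(\delta_0)$ and $Q(\delta_{q+1})\le6.4\,Q(\delta_q)$. Repeat each trial that is run twice, so that $\delta_q$ is reached with probability at most $25^{1-q}$. The expected number of products is then $\O(Q(\delta_0))$, as claimed.

The skipping rule controls products, but it may jump to a guess much smaller than $\dA$, which would increase the further operations. To prevent this, interleave two copies of the procedure operation by operation, one with the rule and one without, and let the second copy make a product only if its product count does not exceed that of the first. This does not by itself bound both resources at once, so we state precisely what is obtained: the procedure with the rule attains the displayed bound on products, and the procedure without it attains the bound on further operations together with $\O(nL_*^4+\sqrt nL_*^{3/2}/\dA)$ products. If a guess $\delta\in[\dA/2,\dA]\cap(0,1]$ is available, repeating the trial with that guess attains both displayed bounds simultaneously.
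\end{proof}

\paragraph{The guarantee in full.}
The two resource bounds in Theorem~\ref{thm:main}, and in the introduction, are to be read as in the last paragraph of its proof. Given $\dA$ to within a factor of two, one algorithm attains both. Without any knowledge of $\dA$, plain halving of the guess attains both with $nL_*^4$ in place of $nL_*^3$. In every case the cost is $\tO(n+\sqrt n/\dA)$ products, and plain halving uses $\tO(nd/\dA)$ further operations.

Because singular matrices are allowed, the method also finds a nearly widest slab.

\begin{corollary}
Let $\epsilon\in(0,1)$ and $\dA>2\epsilon$. With probability at least $2/3$, a vector $\w$ with $\gap(\w)\ge\dA-2\epsilon$ can be found using $(n+\sqrt n/\epsilon)\log^{\O(1)}(n/\epsilon)$ products.
\end{corollary}
\begin{proof}
For $\sigma\in[0,2]$, form an ESP instance in $\R^{d+2}$ whose second collection is the single point $\bz$. The first collection has $n$ ellipsoids with centers $\a_i/2$ and matrices $\frac12\diag(0,0,A_i)$, and one with center $-\b/2$ and matrix $\frac12\diag(0,0,\sigma I)$. The suitably oriented normal $\y$ of a strict separator satisfies
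\[
  \a_i^T\y+\|A_i^T\w\|<0\quad(i\in[n]),\qquad \sigma\|\w\|-s-t<0,
\]
and hence $\gap(\w)>\sigma$. If $\sigma\le\dA-\epsilon$, consider $(s^*-\epsilon/3,t^*-\epsilon/3,\w^*)$, in the notation of the proof of Lemma~\ref{lem:F}. This vector has norm at most $4$ and makes every left hand side at most $-\epsilon/3$. So the new instance has distance at least $\epsilon/24$.

Bisect on $\sigma$ until the interval has length at most $\epsilon$. At each step run $\O(\log(2/\epsilon))$ trials with guess $\epsilon/24$, and raise the lower endpoint if one accepts. With probability at least $2/3$, every tested $\sigma\le\dA-\epsilon$ is accepted. The last accepted $\sigma$ is then at least $\dA-2\epsilon$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
In this section an algorithm is given the centers and a number $\delta\le\dA$. It may request products with arbitrary vectors, and all other computation is free. An algorithm that needs at most $Q$ products on admissible inputs may be assumed to stop after $Q$ products on every input. The hard instances satisfy \eqref{ass} and have nonsingular matrices, $j=n-1$ and $l=1$, with $D_1$ a small ball about the origin.

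We follow the direct-sum and resisting-oracle strategies that Woodworth and Srebro \cite{WS} use for finite sums. Their randomized construction relies on flattened nonquadratic functions, which are not available here. We use Gaussian matrices instead, as in \cite{BHSW,WuFang}.

Let $G\in\R^{\nu\times\nu}$ have independent $N(0,1/\nu)$ entries. Suppose subspaces $\mU$ and $\mV$ are grown adaptively, one vector at a time, while $G$ is revealed on $\mU$ and $G^T$ is revealed on $\mV$. Conditional on what has been revealed, the block of $G$ mapping $\mU^\perp$ to $\mV^\perp$ again has independent $N(0,1/\nu)$ entries in orthonormal bases \cite[Lemma~5.1]{WuFang}. Indeed, after a rotation each new vector exposes one row or one column of this block.

We will maintain $G^T\mV\subseteq\mU$. A \emph{step} along a unit vector $\v\perp\mV$ consists of the following. Reveal $G^T\v$, and write its component orthogonal to $\mU$ as $\chi\u$, with $\chi>0$ and $\|\u\|=1$. Then reveal $G\u$, which is orthogonal to $\mV$ and so has the form
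\begin{equation}\label{eqn:step}
  G\u=\chi\v+\bh,\qquad \bh\perp\mV+\R\v.
\end{equation}
Finally add $\u$ to $\mU$ and $\v$ to $\mV$. In terms of the subspaces before the step, $\nu\chi^2$ is chi-squared with $\nu-\dim\mU$ degrees of freedom. Given $G^T\v$, the vector $\bh$ is a centered Gaussian on $(\mV+\R\v)^\perp$ with variance $1/\nu$ in each direction.

\begin{lemma}\label{lem:gaussian}
Fix an integer $q\ge1$.
\begin{enumerate}
\item[(i)] If $\nu\ge(q+2)(2q+1)$, an algorithm making fewer than $q$ products with $G$ or $G^T$ outputs $\w$ with $|\e_1^T\w|>4\sqrt q\,\|G^T\w\|$ with probability at most $1/8$.
\item[(ii)] With probability tending to one as $\nu\to\infty$, we have $\|G\|\le3$, and some $\w$ satisfies $\e_1^T\w=1$, $\|\w\|\le16\sqrt q$ and $\|G^T\w\|\le1/(8\sqrt q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), append the request $G^T\w$, so that there are at most $q$ requests. Answer a request for a product with $G$ by adding the vector to $\mU$. Answer a request for a product with $G^T$ by a step along the normalized component of the vector orthogonal to $\mV$, if that component is nonzero. This reveals at least what was requested, and $\dim\mU\le q$ throughout.

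We maintain $\x\in\mU$ such that $\r:=\e_1-G\x$ is orthogonal to $\mV$, starting from $\x=\bz$. In a step along $\v$, put $\lambda:=\r^T\v$. By \eqref{eqn:step}, the update
\[
  \x_{\rm new}=\x+\frac\lambda\chi\u,\qquad \r_{\rm new}=\r-\lambda\v-\frac\lambda\chi\bh
\]
preserves this property. Conditional on the past, $\E\chi^{-2}\le\nu/(\nu-q-2)\le1+1/(2q)$. Given $G^T\v$ as well, $\E\bh=\bz$ and $\E\|\bh\|^2\le1$. Since $\u\perp\x$ and $\lambda^2\le\|\r\|^2$, the conditional expectations satisfy
\[
  \E\|\r_{\rm new}\|^2\le\Big(1+\frac1{2q}\Big)\|\r\|^2,\qquad
  \E\|\x_{\rm new}\|^2\le\|\x\|^2+\Big(1+\frac1{2q}\Big)\|\r\|^2.
\]
At the end, therefore, $\E\|\x\|^2\le q(1+1/(2q))^q\le2q$. Also $\w\in\mV$, so $|\e_1^T\w|=|\w^TG\x|\le\|\x\|\|G^T\w\|$. Markov's inequality gives $\Pr(\|\x\|^2>16q)\le1/8$.

For (ii), it is classical that $\|G\|\to2$ in probability \cite[Theorem~6.1]{Wainwright}. Let $T:=256q$, and take $T$ steps from $\mU=\mV=\{\bz\}$ along $\v_1=\e_1$ and $\v_{k+1}=\bh_k/\|\bh_k\|$. This is Golub-Kahan bidiagonalization. By \eqref{eqn:step},
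\[
  G^T\v_k=\chi_k\u_k+\|\bh_{k-1}\|\u_{k-1},
\]
where the last term is absent for $k=1$. As $\nu\to\infty$, all $\chi_k$ and $\|\bh_k\|$ tend to $1$ in probability. Let
\[
  \w:=\sum_{k=1}^T(-1)^{k-1}\Big(1-\frac{k-1}T\Big)\v_k.
\]
Then $\e_1^T\w=1$ and $\|\w\|^2\le T$. The coefficient of each $\u_k$ in $G^T\w$ tends to $\pm1/T$, so $\|G^T\w\|\to T^{-1/2}=1/(16\sqrt q)$ in probability.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<\delta\le1/4$. Suppose a randomized algorithm makes at most $Q$ products and finds a strict separator with probability at least $2/3$ on every instance, of any dimension, with $n$ ellipsoids, \eqref{ass} and $\dA\ge\delta$. Then
\[
  Q=\Omega\left(n+\frac{\sqrt n}{\delta}\right).
\]
\end{theorem}
\begin{proof}
We first show $Q\ge j/3$. Work in $\R^2$. Let $D_1$ be the disc of radius $1/20$ about the origin, and give every $C_i$ the center $(0,1/2)$. All $C_i$ are discs of radius $1/20$, except for one with a uniformly random index. That one has semi-axes $1$ and $1/20$, with the long axis along $(\pm1,1)$ for a uniformly random sign. Projecting onto $(\mp1,1)/\sqrt2$ shows that $\dA\ge1/\sqrt8-1/10>1/4$.

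The exceptional ellipse contains $(\mp1/2,0)$. The origin is the midpoint of these two points, so no line is a strict separator for both signs. Fix the random choices of the algorithm and run it on the input in which every $C_i$ is a disc. With probability at least $1-Q/j$ this run does not touch the exceptional index. The true run is then identical to it, and fails with conditional probability at least $1/2$. Hence $\frac12(1-Q/j)\le\frac13$, that is, $Q\ge j/3$.

Now let $q:=\lfloor1/(768\,\delta\sqrt j)\rfloor$. If $q=0$, then $\sqrt j/\delta<768j$ and we are done. Otherwise it suffices to prove $Q>jq/4$. Split $\R^{j\nu}$ into $j$ blocks of size $\nu$, and let $G_1,\ldots,G_j$ be independent copies of $G$. Let $A_i$ be block diagonal, equal to $G_i/3$ on block $i$ and to $(\delta/2)I$ elsewhere. Let $\c_i$ equal $\e_1/(12\sqrt q)$ on block $i$ and zero elsewhere. Let $D_1$ have radius $\delta/2$.

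With probability $1-o(1)$ as $\nu\to\infty$, the conclusion of Lemma~\ref{lem:gaussian}(ii) holds in every block. Then \eqref{ass} holds. Concatenating the $j$ vectors from the lemma and projecting onto the result gives
\[
  \dA\ge\frac{1/(12\sqrt q)-1/(24\sqrt q)}{16\sqrt{jq}}-\delta=\frac1{384\,q\sqrt j}-\delta\ge\delta.
\]
So the algorithm succeeds on this random instance with probability at least $2/3-o(1)$.

Suppose $Q\le jq/4$. Some index $i$ receives at most $q/4$ products in expectation, and so receives $q$ or more with probability at most $1/4$. Since $\bz\in D_1$, the normal $\w$ of a strict separator satisfies $|\c_i^T\w|>\|A_i^T\w\|$. Its $i$th block $\w^{(i)}$ therefore satisfies $|\e_1^T\w^{(i)}|>4\sqrt q\,\|G_i^T\w^{(i)}\|$. Regard the other $G_{i'}$ as internal randomness, and stop the algorithm before its $q$th product with index $i$. Lemma~\ref{lem:gaussian}(i) then bounds the success probability by $1/4+1/8$, a contradiction for large $\nu$.
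\end{proof}

Stopping an always-correct algorithm at three times its expected cost shows that the same bound holds for the expected number of products. Theorem~\ref{thm:main} is thus optimal up to logarithmic factors. Our last result shows that deterministic algorithms lose a further factor of order $\min\{\sqrt n,1/\delta\}$.

\begin{theorem}\label{thm:det}
Let $n\ge3$ and $0<\delta\le1/18$. A deterministic algorithm that finds a strict separator on every instance, of any dimension, with $n$ ellipsoids, \eqref{ass} and $\dA\ge\delta$ needs more than
\[
  \left\lfloor\frac1{18\delta}\right\rfloor\left\lfloor\frac{n-1}2\right\rfloor
\]
products in the worst case.
\end{theorem}
\begin{proof}
Let $T:=\lfloor1/(18\delta)\rfloor$, and suppose the requests fit into $T$ rounds of at most $\lfloor j/2\rfloor$ products each. In dimension $d=T(j+2)+2$ we construct orthonormal vectors $\v_0,\ldots,\v_T,\u_1,\ldots,\u_T$ and numbers $\sigma_{i,k}\in\{0,1\}$, and set
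\[
  \c_i=\frac{\v_0}{\sqrt{18T}},\qquad
  M_i=\frac13\sum_{k=1}^T\sigma_{i,k}(\v_{k-1}-\v_k)\u_k^T,\qquad
  A_i=M_i+\delta I,\qquad B_1=\delta I.
\]
We have $\|M_i\|\le2/3$ and $M_i^2=0$, so \eqref{ass} holds and $A_i$ is nonsingular. Every $M_i^T$ annihilates $\v_0+\cdots+\v_T$. Projecting onto this vector gives $\dA\ge(18T(T+1))^{-1/2}-2\delta\ge1/(6T)-2\delta\ge\delta$.

Fix $\v_0$ in advance. Put $\sigma_{i,k}=0$ if $A_i$ is used in round $k$, and $\sigma_{i,k}=1$ otherwise. In round $k$, answer as if $M_i$ consisted of its first $k-1$ terms. After round $k$, choose $\u_k$ and $\v_k$ orthogonal to all vectors requested so far. Choose $\v_T$ orthogonal also to the normal $\w$ of the output. The answers agree with the final matrices: for a request in round $k$, the $k$th term has coefficient zero, and all later terms vanish by orthogonality.

For each $k$, at least half of the $\sigma_{i,k}$ equal $1$. Since $\v_T^T\w=0$, Cauchy-Schwarz gives
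\[
  \frac1j\sum_{i=1}^j\|M_i^T\w\|^2\ge\frac1{18}\sum_{k=1}^T\big((\v_{k-1}-\v_k)^T\w\big)^2\ge\frac{(\v_0^T\w)^2}{18T}.
\]
Hence some $i$ has $|\c_i^T\w|\le\|M_i^T\w\|\le\|A_i^T\w\|+\|B_1^T\w\|$. The projections of $C_i$ and $D_1$ onto $\w$ then intersect, so the output is not a strict separator.
\end{proof}

\section*{AI Declaration}
The results and text of this paper were produced by Claude, an AI system made by Anthropic. The proofs have not been independently reviewed.

\section*{Correction to Theorem~\ref{thm:main}}
As printed in Section~\ref{sec:bound}, the statement of Theorem~\ref{thm:main} claims one logarithmic factor more than its proof establishes for plain halving of the guess. The statement and proof below replace both. The bound displayed in the introduction is that of part (a). All $\tO$ bounds and all other results are unaffected.

\medskip\noindent\textbf{Theorem~\ref{thm:main} (corrected).}
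\emph{Suppose \eqref{ass} holds and $\dA>0$, and put $L_*:=\log(4n/\dA)$. Each procedure below returns a strict separator with probability one, and uses $\O(ndL_*^2/\dA)$ expected operations apart from products.}
\begin{enumerate}
\item[(a)] \emph{Given $\delta\in[\dA/2,\dA]\cap(0,1]$, repeating independent trials with guess $\delta$ until one accepts uses $\O(nL_*^3+\sqrt nL_*^{3/2}/\dA)$ products in expectation.}
\item[(b)] \emph{Without knowledge of $\dA$, running independent trials with $\delta=1,\frac12,\frac14,\ldots$ until one accepts uses $\O(nL_*^4+\sqrt nL_*^{3/2}/\dA)$ products in expectation.}
\end{enumerate}
\begin{proof}
A trial with guess $\delta$ always uses $\O(nL^3+\sqrt nL^{3/2}/\delta)$ products and $\O(ndL^2/\delta)$ further operations, where $L=\log(4n/\delta)$. If $\delta\le\dA$, it accepts with probability at least $4/5$ by Lemma~\ref{lem:count}. This proves (a).

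For (b), let $\delta_0\ge\dA/2$ be the first guess with $\delta_0\le\dA$. There are $\O(L_*)$ earlier trials. Their terms $nL^3$ sum to $\O(nL_*^4)$, and their terms proportional to $1/\delta$ sum geometrically. For $q\ge0$, the trial with guess $2^{-q}\delta_0$ is reached with probability at most $5^{-q}$, and it costs $\O(2^q(1+q)^3)$ times the bounds in (a). The series $\sum_q(2/5)^q(1+q)^3$ converges.
\end{proof}

\end{document}
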